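# SHARP PARAMETER THRESHOLD AND ACCURACY BARRIER FOR SYSTEMS OF GENERAL VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space, let the SGVI be a system of two general variational inclusions with parameters $\mu_1,\mu_2$ and with $\alpha$- and $\beta$-inverse-strongly monotone mappings. It is usually treated under the restrictions $\mu_1<2\alpha$ and $\mu_2<2\beta$. We prove that the exact admissible range is $\mu_1/\alpha+\mu_2/\beta\le4$. In this range an explicit method converges strongly whenever a solution exists. For every choice of parameters outside it, no method based on operator evaluations, deterministic or randomized, converges even weakly on all uniquely solvable systems in $\ell^2$. Outside the range we also compute the exact infimum of the residuals that finitely many evaluations can guarantee in all dimensions, given a bound on the distance to a solution. Larger residuals have logarithmic cost, while smaller ones have cost exponential in the dimension.

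**Key Words and Phrases:** General variational inclusions system, inverse-strongly monotone mapping, Lipschitzian pseudocontraction, strong convergence, oracle lower bound.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J22, 47J25, 65Y20.

## 1. Introduction

Coupled inclusions arise when two forward–backward steps with different data are applied in alternation; see, e.g., [8, 9, 10]. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F_1,F_2$ be maximal monotone operators with domain $C$. Let $B_1:C\to H$ be $\alpha$-inverse-strongly monotone and $B_2:C\to H$ be $\beta$-inverse-strongly monotone. Given $\mu_1,\mu_2>0$, the system of general variational inclusions (SGVI) asks for $(u^*,v^*)\in C\times C$ with

$$\begin{cases}0\in\mu_1(B_1v^*+F_1u^*)+u^*-v^*,\\ 0\in\mu_2(B_2u^*+F_2v^*)+v^*-u^*.\end{cases}\tag{1.1}$$

When $F_1=F_2=\partial i_C$, the normal cone operator of $C$, this is the system of variational inequalities of Ceng, Wang and Yao [10]. Write $J^F_r=(I+rF)^{-1}$.

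**Lemma 1.1** (see [9, Lemma 2]). *Put $V=J^{F_2}_{\mu_2}(I-\mu_2B_2)$ and $G=J^{F_1}_{\mu_1}(I-\mu_1B_1)V$. The solutions of (1.1) are the pairs $(u^*,Vu^*)$ with $u^*\in\mathrm{Fix}(G)$.*

Recently, Ceng, Petruşel, Qin and Yao [8] built the steps
$$v_n=J^{F_2}_{\mu_2}(z_n-\mu_2B_2z_n),\qquad w_n=J^{F_1}_{\mu_1}(v_n-\mu_1B_1v_n)$$
into a subgradient extragradient scheme. They obtained strong convergence to a point of $\mathrm{Fix}(G)$ that also solves a pseudomonotone variational inequality and a common fixed-point problem. As in [10], they assume
$$\mu_1<2\alpha,\qquad \mu_2<2\beta,\tag{1.2}$$
which makes $G$ nonexpansive. The numbers $\mu_1,\mu_2$ resemble step sizes, but changing them changes the solutions of (1.1). Thus (1.2) restricts the problems that can be solved, and we ask how far it can be weakened by any algorithm.

The closest positive results concern conically averaged mappings. For a single inclusion, relaxation permits forward steps up to four times the inverse-strong monotonicity constant [1, 4], and composition rules are given in [4, 12]. Such rules cannot give the full range when applied to $G$, because $G$ need not be pseudocontractive there (Remark 3.2).

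On the negative side, Hirsch, Papadimitriou and Vavasis [14] proved exponential lower bounds for fixed points of general Lipschitzian mappings in the maximum norm. Diakonikolas [11] and Bravo, Cominetti and Lee [7] studied the residuals that remain attainable for expansive mappings. We know of no earlier result locating such an obstruction for (1.1).

We show that the exact range is
$$\frac{\mu_1}{\alpha}+\frac{\mu_2}{\beta}\le4.\tag{1.3}$$
Under (1.3), $\mathrm{Fix}(G)$ is convex, it is nonempty when $C$ is bounded, and an explicit method converges strongly on every solvable system (Theorem 3.1). Whenever (1.3) fails, all three conclusions fail in $\ell^2$, already for systems of variational inequalities on one bounded set. In particular, no method based on evaluations converges weakly on all uniquely solvable instances (Theorems 3.3 and 3.4).

We also determine how much accuracy survives beyond (1.3). Put
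$$a=\frac{\mu_1}{2\alpha},\qquad b=\frac{\mu_2}{2\beta},\qquad \Delta=a+b-2,$$
so that (1.3) reads $\Delta\le0$, and define
$$\chi=\begin{cases}0,&\Delta\le0,\\[1mm] \dfrac{\Delta^2}{4(a-1)(1-b)},&0<\Delta\le4(a-1)(1-b),\\[3mm] (2a-1)(2b-1)-1,&\text{otherwise.}\end{cases}\tag{1.4}$$
The pair $(u,Vu)$ always satisfies the second inclusion of (1.1), so we measure its error by
$$\mathrm{res}(u)=\operatorname{dist}\big(0,\ \mu_1(B_1Vu+F_1u)+u-Vu\big).$$
Suppose that the starting point is within distance $R$ of $\mathrm{Fix}(G)$. Then the infimum of the residuals that a dimension-independent number of evaluations can guarantee for the SGVI is exactly $2\chi R$ (Theorem 3.2). Theorem 3.5 gives the corresponding result for cycles of any number of inclusions.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$, and $P_C$ denotes the metric projection onto $C$. For $c>0$, a mapping $B:C\to H$ is called

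(a) $c$-strongly monotone if $\langle Bx-By,x-y\rangle\ge c\|x-y\|^2$ on $C$;

(b) $c$-inverse-strongly monotone if $\langle Bx-By,x-y\rangle\ge c\|Bx-By\|^2$ on $C$, or equivalently, if $I-2cB$ is nonexpansive;

(c) pseudocontractive if $I-B$ is monotone.

We use the following facts from [5]. A monotone operator $F$ is maximal exactly when $I+F$ is onto. In that case its resolvents are firmly nonexpansive, $F^{-1}0$ is closed and convex, and its graph is sequentially closed in the weak$\times$strong topology. A continuous monotone mapping on $H$ is maximal monotone.

**Lemma 2.1.** *Let $F$ be maximal monotone with domain $C$, and let $E:C\to H$ be $\lambda$-strongly monotone and $K$-Lipschitzian, with $K\geq\lambda$. Put $\gamma=\lambda/K^2$ and $q=(1-\lambda^2/K^2)^{1/2}$. Then $I-\gamma E$ is $q$-Lipschitzian. Hence $J^F_\gamma(I-\gamma E)$ is a contraction of $C$, and its fixed point is the unique zero of $F+E$.*

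This classical fact follows by expanding $\|(I-\gamma E)x-(I-\gamma E)y\|^2$.

**Lemma 2.2** (see [3, Lemma 2.2]). *Let $p$ be uniformly distributed on the unit sphere of $\mathbb R^d$. For $y\in\mathbb R^d$ and $0<\eta<1$, one has $\mathbb P(\langle y,p\rangle>\eta\|y\|)\le e^{-d\eta^2/2}$.*

**Lemma 2.3** (see [16]). *The closed unit ball of $\ell^2$ has a Lipschitzian self-mapping $W_1$ with $\inf_x\|x-W_1x\|>0$.*

The next lemma is the case of zero function values in Wells's extension theorem.

**Lemma 2.4** (see [18, 2]). *Let $D\subset H$, and let $Z:D\to H$ be nonexpansive with $\langle Zx+Zy,x-y\rangle=0$ for all $x,y\in D$. Then some differentiable $\Phi:H\to\mathbb R$ has a nonexpansive gradient that agrees with $Z$ on $D$.*

**Definition 2.1.** A *method* is given $H,C,\alpha,\beta,\mu_1,\mu_2$, a starting point $u_0\in C$, and the bound $R$ if one is prescribed. A *query* returns either $B_jx$ or $F_jx$ for a chosen $x\in C$, or $J^{F_j}_rx$ for chosen $x\in H$ and $r>0$. After its $N$th query, the method outputs a point $x_N\in C$. Queries and outputs are arbitrary measurable functions of the earlier answers and of a random seed.

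## 3. Main Results

Throughout this section, the data are as in Section 1, with no restriction on $\mu_1,\mu_2>0$. We put
$$T=(I-\mu_1B_1)V,\qquad M=\mu_1F_1+I-T,$$
$$L=\max\{1,2a-1\}\max\{1,2b-1\},\qquad r_c(\phi)=c+(1-c)\cos\phi .$$
Then $G=J^{F_1}_{\mu_1}T$, $\mathrm{Fix}(G)=M^{-1}0$, and $\mathrm{res}(u)=\operatorname{dist}(0,Mu)$. If $w\in Mu$, then $u=J^{F_1}_{\mu_1}(Tu+w)$, so $\|u-Gu\|\le\mathrm{res}(u)$.

The following algorithm applies the classical forward–backward iteration to a Tikhonov regularization of $M$.

**Algorithm 3.1.**

*Initial step:* Take $u_0\in C$ and $\lambda>0$ with $\lambda\ge\chi$. Put $K=1+L+2\lambda$ and $\gamma=\lambda/K^2$.

*Iterative steps:* Obtain $u_{n+1}$ from $u_n$ as follows.

Step 1. Compute $v_n=J^{F_2}_{\mu_2}(u_n-\mu_2B_2u_n)$.

Step 2. Compute $y_n=u_n-v_n+\mu_1B_1v_n+2\lambda(u_n-u_0)$.

Step 3. Compute $u_{n+1}=J^{F_1}_{\gamma\mu_1}(u_n-\gamma y_n)$.

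**Lemma 3.1.** *One has $1+\chi=\max_\phi r_a(\phi)_+r_b(\phi)_+$, and $\chi>0$ exactly when $\Delta>0$. The mapping $T$ is $L$-Lipschitzian, and*
$$\langle Tx-Ty,x-y\rangle\le(1+\chi)\|x-y\|^2\qquad\forall x,y\in C.\tag{3.1}$$
*If $\Delta<0$, then $I-T$ is $\frac{2-a-b}{2(1-ab)}$-inverse-strongly monotone.*

*Proof.* With $t=1-\cos\phi\in[0,2]$, we have
$$r_a+r_b=2+\Delta t,\qquad r_ar_b=1+\Delta t-(a-1)(1-b)t^2.\tag{3.2}$$
If $\Delta\le0$, the arithmetic–geometric mean inequality shows that the maximum is $1$. If $\Delta>0$, the maximum exceeds $1$. The two factors are then never both negative, so the positive parts may be dropped. The quadratic in (3.2) is largest at $t=\Delta/(2(a-1)(1-b))$ when $\Delta\le4(a-1)(1-b)$, and at $t=2$ otherwise. This gives (1.4).

Write $I-\mu_1B_1=(1-a)I+aQ_1$ and $I-\mu_2B_2=(1-b)I+bQ_2$, where $Q_1,Q_2$ are nonexpansive. The Lipschitz bound follows.

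Put $u=x-y$ and $v=Vx-Vy$. If $v=0$, then $Tx=Ty$ and (3.1) holds. Otherwise, let $\phi$ be the angle between $u$ and $v$. Firm nonexpansivity of the resolvent gives
$$\|v\|^2\le\langle v,(1-b)u+b(Q_2x-Q_2y)\rangle\le r_b(\phi)\|u\|\|v\|.$$
Also,
$$\langle Tx-Ty,u\rangle=\langle(1-a)v+a(Q_1Vx-Q_1Vy),u\rangle\le r_a(\phi)\|u\|\|v\|.$$
These two inequalities imply (3.1).

Finally, let $\Delta<0$. Put $d=u-v$, $p_1=\mu_1(B_1Vx-B_1Vy)$ and $p_2=\mu_2(B_2x-B_2y)$. Then
$$\langle p_1,v\rangle\ge\frac{\|p_1\|^2}{2a},\qquad\langle p_2,u\rangle\ge\frac{\|p_2\|^2}{2b},\qquad\langle d-p_2,v\rangle\ge0.$$
Hence $\langle d,v\rangle\ge\langle p_2,u\rangle-\langle p_2,d\rangle\ge-\frac b2\|d\|^2$. For $w=(I-T)x-(I-T)y=d+p_1$, it follows that
$$\langle w,u\rangle\ge\Big(1-\frac b2\Big)\|d\|^2+\langle p_1,d\rangle+\frac{\|p_1\|^2}{2a}=\frac{2-a-b}{2}\|d\|^2+\frac{\|p_1+ad\|^2}{2a}.$$
Since $w=(1-a)d+(p_1+ad)$, the Cauchy–Schwarz inequality yields
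$$\|w\|^2\le\Big(\frac{2(1-a)^2}{2-a-b}+2a\Big)\langle w,u\rangle=\frac{2(1-ab)}{2-a-b}\langle w,u\rangle.\qquad\square$$

**Lemma 3.2.** *In the setting of Algorithm 3.1, there is a unique $\bar u_\lambda\in C$ with $2\lambda(u_0-\bar u_\lambda)\in M\bar u_\lambda$. Suppose that $u^*\in\mathrm{Fix}(G)$ and $\|u^*-u_0\|\le R$. Then, with $q=(1-\lambda^2/K^2)^{1/2}$,*
$$\|\bar u_\lambda-u_0\|\le R,\qquad\|u_n-\bar u_\lambda\|\le q^nR,\qquad\mathrm{res}(u_{n+1})\le\Big(2\lambda+\frac{4K^2}{\lambda}q^n\Big)R.$$

*Proof.* By Lemma 3.1, the mapping $Ex=x-Tx+2\lambda(x-u_0)$ is $\lambda$-strongly monotone and $K$-Lipschitzian. Lemma 2.1 with $F=\mu_1F_1$ gives $\bar u_\lambda$, and Algorithm 3.1 iterates the associated contraction.

Monotonicity of $F_1$ and (3.1) give
$$\langle2\lambda(u_0-\bar u_\lambda),\bar u_\lambda-u^*\rangle\ge-\lambda\|\bar u_\lambda-u^*\|^2.$$
After expansion, this says $\|\bar u_\lambda-u_0\|^2\le\|u^*-u_0\|^2$. The first two estimates follow.

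By Step 3,
$$\gamma^{-1}\big[(I-\gamma E)u_n-(I-\gamma E)u_{n+1}\big]-2\lambda(u_{n+1}-u_0)\in Mu_{n+1}.$$
This vector has norm at most $2\gamma^{-1}q^nR+2\lambda(1+q^n)R$. Since $\lambda\le\gamma^{-1}=K^2/\lambda$, the last estimate follows. $\square$

**Lemma 3.3.** *Let $H$ be a complex Hilbert space, regarded as a real one. Let $\mu,\kappa>0$ and $c=\mu/(2\kappa)$, and suppose that $r_c(\phi)>0$. There are a linear $\kappa$-inverse-strongly monotone $B$ and a linear maximal monotone $F$ on $H$ such that*
$$I-\mu B=(1-c+ce^{\mathrm i\phi})I,\qquad J^F_\mu(I-\mu B)=r_c(\phi)e^{\mathrm i\phi}I.$$

*Proof.* Define $B$ by $I-2\kappa B=e^{\mathrm i\phi}I$. Define $F$ by $I+\mu F=\zeta I$, where $\zeta=(c+(1-c)e^{-\mathrm i\phi})/r_c(\phi)$. Since $\operatorname{Re}\zeta=1$, the mapping $F$ is monotone. Both identities follow from these definitions. $\square$

**Theorem 3.1.** *Suppose that $\mu_1/\alpha+\mu_2/\beta\le4$.*

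(i) *The operator $M$ is maximal monotone. The set $\mathrm{Fix}(G)$ is closed and convex, and it is nonempty if $C$ is bounded.*

(ii) *Let $u^{(k)}$ be the result of $k^3$ iterations of Algorithm 3.1 with $\lambda=1/k$. If $\mathrm{Fix}(G)\ne\emptyset$, then $u^{(k)}\to P_{\mathrm{Fix}(G)}u_0$ strongly.*

(iii) *Define*
$$\widehat G=\begin{cases}J^{F_1}_{s\mu_1}\big((1-s)I+sT\big),\quad 0<s<\frac{2-a-b}{1-ab},&\text{if }\Delta<0,\\ J^M_1,&\text{if }\Delta=0.\end{cases}$$
*Then $\mathrm{Fix}(\widehat G)=\mathrm{Fix}(G)$, and $\widehat G$ is the mapping associated by Lemma 1.1 with an SGVI on $C$ that satisfies (1.2).*

*Proof.* (i) Here $\chi=0$, so $T$ is pseudocontractive and $M$ is monotone. For $y\in H$, Lemma 2.1 with $F=\mu_1F_1$ and $Ex=2x-Tx-y$ shows that $y$ lies in the range of $I+M$. Hence $M$ is maximal monotone, and $M^{-1}0$ is closed and convex.

If $\{\bar u_{1/k}\}$ is bounded, then $\frac2k(u_0-\bar u_{1/k})\to0$, so all its weak cluster points are zeros of $M$. This applies when $C$ is bounded.

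(ii) Let $u^*=P_{\mathrm{Fix}(G)}u_0$. By Lemma 3.2, $\|\bar u_{1/k}-u_0\|\le\|u^*-u_0\|$. Every weak cluster point is therefore a zero of $M$ at least as close to $u_0$ as $u^*$, and so it equals $u^*$. Weak convergence and the same norm bound give $\bar u_{1/k}\to u^*$. Moreover,
$$\|u^{(k)}-\bar u_{1/k}\|\le e^{-k/(2(L+3)^2)}\|u^*-u_0\|\to0.$$

(iii) In both cases, the fixed points of $\widehat G$ are the zeros of $M$. Replace $(F_2,B_2,\mu_2)$ by $(\partial i_C,0,1)$. Replace $(F_1,B_1,\mu_1)$ by $(\mu_1F_1,I-T,s)$ if $\Delta<0$, and by $(M,0,1)$ if $\Delta=0$. By Lemma 3.1 and (i), these data are admissible and satisfy (1.2). $\square$

**Remark 3.1.** The algorithms of [8] use the SGVI only through the step $w_n=Gz_n$. By (iii), Theorems 3.1–3.4 of [8], with their other hypotheses retained, extend to (1.3) once this step is replaced by $w_n=\widehat Gz_n$. For $\Delta<0$, the new step is
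$$w_n=J^{F_1}_{s\mu_1}\big((1-s)z_n+s(v_n-\mu_1B_1v_n)\big),$$
which needs no additional evaluation. For $\Delta=0$, the step is implicit.

Next we determine the attainable accuracy. The lower bound uses a hidden direction, in the tradition of [17].

**Theorem 3.2.** *Let $R>0$ and $0<\varepsilon<1$.*

(i) *Suppose that $\mathrm{Fix}(G)$ contains a point within distance $R$ of $u_0$. Algorithm 3.1 with $\lambda=\max\{\chi,\varepsilon/4\}$ satisfies*
$$\mathrm{res}(u_{n+1})\le(2\chi+\varepsilon)R\quad\text{whenever}\quad n\ge\frac{2K^2}{\lambda^2}\log\frac{8K^2}{\lambda\varepsilon}.$$
*For fixed $a,b$ with $\Delta>0$, this takes $O(\log(2/\varepsilon))$ queries in every dimension.*

(ii) *Suppose that $\mu_1/\alpha+\mu_2/\beta>4$. Let $d\geq1$, let $C=H$ have even or infinite dimension greater than $d$, and let $u_0=0$. For every method and every $N$, there is an SGVI such that $\mathrm{Fix}(G)$ contains a point of norm $R$ and, with probability at least $1-(N+2)e^{-d\varepsilon^2/8}$,*
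$$\mathrm{res}(x_N)\ge(1-\varepsilon)\,2\chi R\quad\text{and}\quad\|x_N-Gx_N\|\ge(1-\varepsilon)\frac{2\chi R}{L}.$$
*The mappings $B_1,B_2,F_2$ can be taken linear and known to the method, and $F_1$ single-valued and Lipschitzian.*

*Proof.* Part (i) follows from Lemma 3.2, since $q^n\le e^{-n\lambda^2/(2K^2)}$ and $2\lambda\le2\chi+\varepsilon/2$. We prove (ii) in three claims.

**Claim 1.** *There are linear $B_1,B_2,F_2$ for which $T=zI$, where $z\in\mathbb C$, $\operatorname{Re}z=1+\chi$ and $|z|\le L$.*

The assumption on the dimension lets us regard $H$ as a complex Hilbert space. By Lemma 3.1, there is $\phi$ such that $r_a(\phi),r_b(\phi)>0$ and $r_a(\phi)r_b(\phi)=1+\chi$. Lemma 3.3 supplies data with
$$V=r_b(\phi)e^{\mathrm i\phi}I,\qquad I-\mu_1B_1=(1-a+ae^{-\mathrm i\phi})I.$$
Thus $z=r_b(\phi)(a+(1-a)e^{\mathrm i\phi})$ has the required real part. The bound $|z|\le L$ follows from Lemma 3.1.

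Now fix a unit vector $g$, and let $P$ be the projection onto its real orthogonal complement $g^\perp$. Put $\eta=\varepsilon/2$. For a unit vector $p\in g^\perp$, define
$$\psi_p(x)=\big(\langle x,p\rangle-\eta\|Px\|\big)_+,\qquad h_p(x)=\frac{2\chi}{1+\eta}\big((1-\eta)R-\psi_p(x)\big)g,$$
$$\mu_1F_1x=(z-1)x+h_p(x).\tag{3.3}$$

**Claim 2.** *The mapping $F_1$ is maximal monotone, and $Rp\in\mathrm{Fix}(G)$.*

For $w=x-y$, we have $|\psi_p(x)-\psi_p(y)|\le(1+\eta)\|Pw\|$. Therefore
$$\langle h_p(x)-h_p(y),w\rangle\ge-2\chi\|Pw\|\,|\langle g,w\rangle|\ge-\chi\|w\|^2.$$
Since $\langle(z-1)w,w\rangle=\chi\|w\|^2$, the Lipschitzian mapping $F_1$ is monotone, hence maximal monotone. Furthermore, $M=h_p$ and $h_p(Rp)=0$.

**Claim 3.** *Some $p$ satisfies the stated probability bound.*

Consider the reference system obtained by replacing $\psi_p$ with $0$ in (3.3). Its operator $M_0$ is the constant
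$$h_0=2\chi R\,\frac{1-\eta}{1+\eta}\,g,$$
and its composite mapping is $G_0x=x-z^{-1}h_0$. Note that $\|h_0\|\ge(1-\varepsilon)2\chi R$.

Fix the seed and run the method on the reference system for $N$ queries. Mark the argument of each query for a value of $F_1$, and the answer to each query for a resolvent of $F_1$. Also mark $x_N$ and $G_0x_N$. There are at most $N+2$ marked points.

Suppose that $\psi_p$ vanishes at all of them. By induction on the queries and uniqueness of resolvent values, the run on (3.3) is the same as the reference run. Moreover, $Mx_N=h_0$ and $Gx_N=G_0x_N$, so both asserted inequalities hold.

Choose $p$ uniformly on the unit sphere of a $d$-dimensional subspace of $g^\perp$, independently of the seed. Apply Lemma 2.2 to the projections of the marked points onto this subspace. The probability that $\psi_p$ is positive at some marked point is at most $(N+2)e^{-d\eta^2/2}$. By Fubini's theorem, some fixed $p$ satisfies the same bound. $\square$

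**Remark 3.2.** Theorem 3.1 cannot be obtained by averaging $G$ with the identity. On $H=\mathbb C$, Lemma 3.3 realizes $G$ as multiplication by $r_a(\phi_1)r_b(\phi_2)e^{\mathrm i(\phi_1+\phi_2)}$. For small angles, the real part of this number is
$$1-\tfrac12\big[(2-a)\phi_1^2+2\phi_1\phi_2+(2-b)\phi_2^2\big]+O(\phi_1^4+\phi_2^4).$$
It can exceed $1$ whenever $(2-a)(2-b)<1$. An example is $(a,b)=(3/2,1/4)$, which lies inside (1.3). For such data, $G$ is not pseudocontractive, and every step $x\mapsto(1-s)x+sGx$ with $s>0$ and $x\neq0$ increases the distance from the unique fixed point $0$.

The next theorem shows that, beyond (1.3), systems of variational inequalities contain every Lipschitzian fixed-point problem on a ball.

**Theorem 3.3.** *Suppose that $\mu_1/\alpha+\mu_2/\beta>4$. Let $X$ be a real Hilbert space with closed unit ball $\mathbb B$, identified with the first factor of $H=X\times X\times\mathbb R$. There are a bounded closed convex set $C\supset\mathbb B$, an affine $\beta$-inverse-strongly monotone mapping $B_2$, a mapping $\pi:C\to\mathbb B$, and $\varepsilon_0\in(0,1)$ with the following property.*

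*For every $\varsigma\ge1$ and every $\varsigma$-Lipschitzian $W:\mathbb B\to\mathbb B$, there is an $\alpha$-inverse-strongly monotone $B_1$ such that, with $F_1=F_2=\partial i_C$,*
$$G(C)\subset\mathbb B,\qquad Gx=x+\frac{\varepsilon_0}{\varsigma+1}(Wx-x)\quad\forall x\in\mathbb B.\tag{3.4}$$
*In particular, $\mathrm{Fix}(G)=\mathrm{Fix}(W)$. One may additionally require either one of the following:*

(a) *for fixed $\varsigma$, the value $B_1w$ depends on $W$ only through $W(\pi w)$;*

(b) *$B_1$ and $B_2$ are gradients of convex functions.*

*Proof.* By (3.2), we can choose a small $\phi\in(0,\pi/2)$ such that $r_1=r_a(\phi)$ and $r_2=r_b(\phi)$ are positive and $0<r_1r_2-1<\min\{1,ar_2\}$. Put
$$\delta=\frac{r_1r_2-1}{ar_2}\in(0,1),\qquad\varepsilon_0=(r_1r_2-1)\sin\phi,\qquad\nu=(0,0,1).$$
Define linear isometries from $X$ into $H$ by
$$U_1x=(x,0,0),\quad U_2x=(x\cos\phi,\,x\sin\phi,\,0),\quad U_3x=(x\sin\phi,\,-x\cos\phi,\,0).$$
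The self-adjoint isometry
$$Q(x,y,s)=(x\cos\phi+y\sin\phi,\ x\sin\phi-y\cos\phi,\ s)$$
satisfies $QU_1=U_2$ and $QU_2=U_1$. Set
$$C_1=U_1\mathbb B,\quad C_2=\nu+r_2U_2\mathbb B,\quad C=\operatorname{conv}(C_1\cup C_2),\quad\pi w=P_{\mathbb B}(U_2^*w/r_2).$$
The set $C$ is weakly compact, hence bounded and closed.

The mapping $h=(W-I)/(\varsigma+1)$ is nonexpansive and has norm at most $1$. Hence $Zw=r_2U_3h(\pi w)$ is nonexpansive and has norm at most $r_2$. For a constant $k$ to be chosen, define
$$\mu_1B_1w=a\big(w-(1-\delta)Qw-\delta Zw\big)+k\nu,\qquad\mu_2B_2w=b(w-Qw)-k\nu.$$
Both $I-2\alpha B_1$ and $I-2\beta B_2$ are nonexpansive. Thus these data are admissible and satisfy (a).

**Claim 1.** *If $\|y\|\le\varrho$ and $k\ge(\varrho+\operatorname{diam}C)\operatorname{diam}C$, then $P_C(y-k\nu)=P_{C_1}y$ and $P_C(y+k\nu)=P_{C_2}y$.*

Let $p=P_{C_1}y$. For $c\in C_1$,
$$\langle y-k\nu-p,c-p\rangle=\langle y-p,c-p\rangle\le0.$$
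For $c\in C_2$, the left side equals $\langle y-p,c-p\rangle-k$. This is nonpositive because $0\in C$ gives $\|p\|\le\operatorname{diam}C$. The inequality extends to all $c\in C$ by convexity, which proves the first identity. The second is proved in the same way.

**Claim 2.** *For large $k$, independent of $W$ and $\varsigma$, (3.4) holds.*

Choose $\varrho$ to bound $(1-b)w+bQw$ and $(1-a)w+a(1-\delta)Qw+a\delta Zw$ on $C$, uniformly in $W$ and $\varsigma$. Take $k$ as in Claim 1. Then $V(C)\subset C_2$ and $G(C)\subset C_1$.

For $x\in\mathbb B$, we have $U_2^*((1-b)U_1x+bU_2x)=r_2x$. Hence $v:=VU_1x=\nu+r_2U_2x$, and $\pi v=x$. Consequently,
$$U_1^*\big((1-a)v+a(1-\delta)Qv+a\delta Zv\big)=(r_1r_2-a\delta r_2)x+a\delta r_2(\sin\phi)h(x)=x+\varepsilon_0h(x).$$
This point is a convex combination of $x$ and $Wx$, so it lies in $\mathbb B$. Since $P_{C_1}=U_1P_{\mathbb B}U_1^*$, we obtain (3.4).

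**Claim 3.** *Property (b) can be obtained in place of (a).*

The ranges of $U_2$ and $U_3$ are orthogonal, so Lemma 2.4 applies to $Z|_{C_2}$. Replace $Z$ by the resulting $\nabla\Phi$. This does not change $G$, which evaluates $B_1$ only on $C_2$. Both $B_1$ and $B_2$ are now monotone gradients, hence gradients of convex functions. $\square$

**Corollary 3.1.** *Suppose that $\mu_1/\alpha+\mu_2/\beta>4$, and take $X=\ell^2$ in Theorem 3.3. Every closed subset of $\mathbb B$, including the empty set, equals $\mathrm{Fix}(G)$ for some system of variational inequalities on $C$. There is also such a system with $\inf_{u\in C}\|u-Gu\|>0$. In both statements, $B_1,B_2$ can be gradients of convex functions.*

*Proof.* The Kakutani-type mapping $W_0x=(1-\|x\|,x_1,x_2,\dots)$, cf. [15], is a $\sqrt2$-Lipschitzian self-mapping of $\mathbb B$ without fixed points. For a $1$-Lipschitzian $\psi:\mathbb B\to[0,1]$, put
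$$W_\psi x=(1-\psi(x))x+\psi(x)W_0x.\tag{3.5}$$
This is a $4$-Lipschitzian self-mapping of $\mathbb B$ with $\mathrm{Fix}(W_\psi)=\psi^{-1}(0)$; a similar device appears in [19]. For a closed set $\Sigma$, take $\psi=\min\{1,\operatorname{dist}(\cdot,\Sigma)\}$, with $\psi\equiv1$ if $\Sigma=\emptyset$.

For the second statement, take $W=W_1$ from Lemma 2.3. Since $G$ is $L$-Lipschitzian and $Gu\in\mathbb B$,
$$L\|u-Gu\|\ge\|Gu-G^2u\|\ge\frac{\varepsilon_0}{\varsigma+1}\inf_{x\in\mathbb B}\|x-Wx\|>0.\qquad\square\tag{3.6}$$

We now show that assuming a unique solution does not restore convergence. The proof is a randomized diagonal argument of the kind used in identification in the limit [13]. The difficulty of finding a branch of a countably branching tree is also classical in computability theory; see [6].

**Theorem 3.4.** *Suppose that $\mu_1/\alpha+\mu_2/\beta>4$. Let $C$ and $B_2$ be as in Theorem 3.3 with $X=\ell^2$, and let $F_1=F_2=\partial i_C$. Consider all $\alpha$-inverse-strongly monotone $B_1$ for which $\mathrm{Fix}(G)$ is a single point.*

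(i) *There is $c>0$ such that, for every method and every $N$, one of these systems satisfies $\mathbb P(\|x_N-Gx_N\|\ge c)\ge1/2$.*

(ii) *No method converges weakly to the fixed point, almost surely, on each of these systems.*

*Proof.* We use Theorem 3.3(a), and call $\pi w$ the *probe* of a query for $B_1w$. The answers to all other queries are independent of $W$. Let $\{e_j\}$ be the standard basis of $\ell^2$.

(i) Use (3.5) with $W_1$ in place of $W_0$. The resulting mappings have a common Lipschitz constant $\varsigma$. By (3.6), the reference system with $\psi\equiv1/2$ satisfies $\|u-Gu\|\ge c$ on $C$ for some $c>0$.

Running the method on that system and evaluating $Gx_N$ takes at most $N+1$ probes. The balls of radius $1/2$ about the $e_j$ are disjoint. Hence one of them, say the $j$th, is missed by all these probes with probability at least $1/2$. The system with $\psi(x)=\min\{1/2,\|x-e_j\|\}$ has the single fixed point $e_j$. On that event, it yields the same $x_N$ and $Gx_N$ as the reference system.

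(ii) A *node* is a nonempty finite sequence $w=(w_1,\dots,w_k)$ of positive integers. Its *children* are its extensions by one term, and the nodes of length one are the children of the empty sequence. A *tree* is a set of nodes closed under nonempty initial segments. For a node $w$ of length $k$, put
$$c_w=\sum_{j\le k}8^{-j}e_{w_j},\qquad D_w=\{x:\|x-c_w\|\le8^{-k}/2\},$$
$$f_w(x)=\min\big\{8^{-k}/4,\ (8^{-k}/2-\|x-c_w\|)_+\big\}.$$
For a tree $\mathcal T$, let $\psi_{\mathcal T}=\frac1{28}-\sum_{w\in\mathcal T}f_w$.

**Claim 1.** *The function $\psi_{\mathcal T}$ is $1$-Lipschitzian, with values in $[0,1/28]$. Its zeros are the points $c_\omega=\sum_j8^{-j}e_{\omega_j}$, where $\omega$ runs over the infinite branches of $\mathcal T$.*

Distinct children of the same sequence have disjoint balls. If $w$ has length $k$, the balls of its children lie within $\frac3{16}8^{-k}$ of $c_w$, where $f_w=8^{-k}/4$. Hence nodes of equal length have disjoint balls. Since $\sum_{k\ge1}8^{-k}/4=1/28$, the assertions about values and zeros follow.

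The closed shells $\{8^{-k}/4\le\|x-c_w\|\le8^{-k}/2\}$ are pairwise disjoint. Thus, for a finite tree, each point has a neighborhood on which at most one $f_w$ is nonconstant. This gives the Lipschitz bound for finite trees, and pointwise limits give it for all trees. Claim 1 is proved.

Associate with $\mathcal T$ the system given by (3.5), with $\psi=\psi_{\mathcal T}$ and $\varsigma=4$. Fix a method, and write $x_n(\mathcal T)$ for its output on this system, using one common seed. Observe that
$$\langle c_\omega,e_1\rangle\ge\tfrac18\ \text{ if }\omega_1=1,\qquad\langle c_\omega,e_1\rangle\le\tfrac1{56}\ \text{ if }\omega_1\ne1.\tag{3.7}$$

We grow finite trees from $\mathcal T_1=\{(1)\}$. At stage $n$, we select a parent, which is either a node of $\mathcal T_n$ or the empty sequence. For each child $w$ of that parent, consider the event that one of the first $n$ queries on $\mathcal T_n$ has its probe in $D_w$. The probabilities of these events sum to at most $n$. Let $w^n$ be the first child outside $\mathcal T_n$ whose event $A_n$ has probability at most $2^{-n}$. Put $\mathcal T_{n+1}=\mathcal T_n\cup\{w^n\}$.

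**Claim 2.** *However the parents are selected, the union $\mathcal T=\bigcup_n\mathcal T_n$ satisfies*
$$\mathbb P\big(x_n(\mathcal T)\ne x_n(\mathcal T_n)\big)\le2^{1-n}.\tag{3.8}$$

Outside $A_k$, the runs on $\mathcal T_k$ and $\mathcal T_{k+1}$ agree for $k$ queries. Therefore, outside $\bigcup_{k\ge n}A_k$, the first $n$ queries are the same for all $\mathcal T_k$ with $k\ge n$. Their probes avoid every $D_{w^k}$ with $k\ge n$, so they receive the same answers on $\mathcal T$. This proves (3.8).

**Claim 3.** *The method fails on some tree with exactly one infinite branch.*

Suppose otherwise. We select the parents in rounds. At the start of a round, say at stage $m$, consider the continuation that selects the empty sequence first and thereafter always selects the node just added. Its union has exactly one infinite branch, and that branch does not begin with $1$. By the assumed convergence, (3.7) and (3.8), some $n>m$ in this continuation satisfies
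$$\mathbb P\big(\langle x_n(\mathcal T_n),e_1\rangle<\tfrac1{16}\big)\ge\tfrac12.$$
Follow the continuation only as far as $\mathcal T_n$. At stage $n$, select the longest node beginning with $1$. Then start the next round.

The final tree $\mathcal T$ has exactly one infinite branch, which begins with $1$, because every other node of length one has finitely many descendants. The assumed convergence and (3.7) give
$$\mathbb P\big(\langle x_n(\mathcal T),e_1\rangle<\tfrac1{16}\big)\to0.$$
By (3.8), however, this probability is at least $\frac12-2^{1-n}$ for infinitely many $n$. This is a contradiction. $\square$

Finally, consider a cycle of $m\ge2$ inclusions,
$$0\in\mu_j(B_ju_{j+1}+F_ju_j)+u_j-u_{j+1},\qquad j=1,\dots,m,\quad u_{m+1}=u_1.$$
Here $F_j$ is maximal monotone with domain $C$, and $B_j$ is $\alpha_j$-inverse-strongly monotone. Put $a_j=\mu_j/(2\alpha_j)$, $V_j=J^{F_j}_{\mu_j}(I-\mu_jB_j)$ and $V=V_2\cdots V_m$. Define $T,M,G$ and $\mathrm{res}$ from this $V$ as before, and take $v_n=Vu_n$ in Algorithm 3.1. Set
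$$L=\prod_j\max\{1,2a_j-1\},\qquad1+\chi=\max\Big\{\prod_jr_{a_j}(\phi_j)_+:\ \sum_j\phi_j=0\Big\}.$$

**Theorem 3.5.** *For the cyclic system, $\chi=0$ if and only if either all $a_j\le1$, or exactly one $a_j$ exceeds $1$, all the others are less than $1$, and*
$$\sum_{j=1}^m\frac1{1-a_j}\le0.$$
*The residual estimate of Theorem 3.2(i) holds for all parameters. If $\chi=0$, the conclusions of Theorem 3.1(i) and (ii) hold. If $\chi>0$, the lower bounds of Theorem 3.2(ii) hold.*

*Proof.* We first establish (3.1). Put $d_1=d_{m+1}=x-y$ and $d_j=V_j\cdots V_mx-V_j\cdots V_my$ for $2\le j\le m$. If some $d_j=0$, then $Tx=Ty$. Otherwise, let
$$\xi_j=d_j/\|d_j\|,\qquad\rho_j=a_j+(1-a_j)\langle\xi_j,\xi_{j+1}\rangle.$$
As in Lemma 3.1, $\|d_j\|\le\rho_j\|d_{j+1}\|$ for $j\ge2$, and $\langle Tx-Ty,d_1\rangle\le\rho_1\|d_1\|\|d_2\|$. It suffices to show that the maximum of $\prod_j(\rho_j)_+$ over unit vectors of $\mathbb R^m$ equals its maximum over unit vectors of a plane, which is $1+\chi$.

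Both maxima are continuous in $(a_j)$, so we may assume that no $a_j$ equals $1$. At a maximizer, all $\rho_j$ are positive. Put $k_j=(1-a_j)/\rho_j\ne0$. The Lagrange condition makes $k_{j-1}\xi_{j-1}+k_j\xi_{j+1}$ parallel to $\xi_j$. Hence the bivector $k_j\,\xi_j\wedge\xi_{j+1}$ is independent of $j$. If it is nonzero, all the $\xi_j$ lie in its plane. If it is zero, they are collinear. This proves (3.1).

The proofs of Lemma 3.2, Theorem 3.1(i), (ii) and Theorem 3.2(i) use only (3.1) and the Lipschitz bound for $T$, so they apply here.

Suppose that $\chi>0$, and choose maximizing angles $\phi_j$. Lemma 3.3 gives data with $V_j=r_{a_j}(\phi_j)e^{\mathrm i\phi_j}I$ for $j\ge2$, and $I-\mu_1B_1=(1-a_1+a_1e^{\mathrm i\phi_1})I$. Then $T=zI$ with $\operatorname{Re}z=1+\chi$ and $|z|\le L$. Claims 2 and 3 in the proof of Theorem 3.2 now apply unchanged.

It remains to characterize $\chi=0$. Consider the form $\mathcal Q(\phi)=\sum_j(1-a_j)\phi_j^2$ on the hyperplane $\sum_j\phi_j=0$. Since
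$$\prod_jr_{a_j}(\phi_j)=1-\tfrac12\mathcal Q(\phi)+O(|\phi|^4),$$
a negative value of $\mathcal Q$ forces $\chi>0$. Conversely, suppose that $\mathcal Q\ge0$. Applying this to each coordinate of the vectors $\xi_j-\xi_{j+1}$ gives
$$\sum_j\rho_j=m-\tfrac12\sum_j(1-a_j)\|\xi_j-\xi_{j+1}\|^2\le m.$$
The arithmetic–geometric mean inequality then gives $\chi=0$.

Clearly $\mathcal Q\ge0$ if all $a_j\le1$. If $a_l>1$, testing $\phi_j=-\phi_l$ with all other coordinates zero shows that $\mathcal Q\ge0$ requires $a_j<1$ for every $j\ne l$. In that case, the Cauchy–Schwarz inequality shows that the minimum of $\mathcal Q$ subject to $\phi_l=1$ is
$$1-a_l+\Big(\sum_{j\ne l}\frac1{1-a_j}\Big)^{-1}.$$
This is nonnegative exactly when $\sum_j(1-a_j)^{-1}\le0$. $\square$
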